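\documentclass[10pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,bbm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\1}{\mathbbm 1}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title[The speed of logarithmic averages]{On the speed of logarithmic averages for augmented GARCH processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $(X_n)_{n\in\mathbb Z}$ be a stationary augmented GARCH($1,1$) process whose squares have positive finite variance and summable covariances, and let $F_n$ be the distribution function of $T_n=n^{-1/2}\sum_{k=1}^n[X_k^2-\E X_0^2]$. The logarithmic empirical distribution of $T_1,\dots,T_n$ is known to approximate $F_n$ almost surely. We determine how slow this approximation can be. Given a decreasing null sequence $\varepsilon_n$, the uniform error eventually stays above $\varepsilon_n$ for some such process if and only if $\sum\varepsilon_n/(n\log n)<\infty$. The error of the normal limit obeys no such restriction. We also give an estimator of $F_n$ whose expected errors are summable with weights $1/(n\log\log n)$ for every such process, and we show that no estimator achieves this when the weights are multiplied by a factor tending to infinity. The examples have normal innovations and bounded volatility.
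\end{abstract}
\maketitle

\section{Introduction}\label{sec:1}

Inference on the variance of a GARCH process requires an approximation to the distribution of its normalized sum of squares. We use the setting of Taberner-Ortiz and Denker \cite{TD}. Let $(\sigma_n,\xi_n)_{n\in\mathbb Z}$ be stationary, where the $\xi_n$ are i.i.d.\ and $\sigma_n>0$ is independent of $(\xi_k)_{k\ge n}$. Then $(X_n)_{n\in\mathbb Z}$ is an augmented GARCH($1,1$) process if
\begin{align}
&\E\xi_0=0,\qquad \E\xi_0^2=1,\qquad X_n=\sigma_n\xi_n,\label{eq:1.1}\\
&\Lambda(\sigma_n^2)=\varphi(\Lambda(\sigma_{n-1}^2),\xi_{n-1}^2),\label{eq:1.2}
\end{align}
with $\Lambda$ strictly increasing and $\varphi$ measurable and coordinatewise nondecreasing. Let $\mathcal A$ be the class of these processes for which
\begin{equation}\label{eq:1.3}
\E X_0^4<\infty,\qquad 0<\tau^2:=\sum_{k\in\mathbb Z}\Cov(X_0^2,X_k^2)<\infty .
\end{equation}
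With $\mu=\E X_0^2$ and $\ell_n=\sum_{k=1}^n1/k$, put
$$
T_n=\frac1{\sqrt n}\sum_{k=1}^n[X_k^2-\mu],\qquad F_n(t)=\PP(T_n\le t),\qquad
L_n(t)=\frac1{\ell_n}\sum_{k=1}^n\frac1k\1_{\{T_k\le t\}}.
$$
We write $\Phi_s$ for the centered normal distribution function with variance $s^2$, and $\|\cdot\|$ for the supremum norm.

It is observed in \cite{TD} that the squares $X_n^2$ are associated. The theorems of Newman \cite{N} and of Peligrad and Shao \cite{PS} then give $F_n\to\Phi_\tau$ and
\begin{equation}\label{eq:1.4}
\lim_{n\to\infty}\,[L_n(t)-F_n(t)]=0\qquad\text{a.s.}
\end{equation}
for every process in $\mathcal A$ (\cite{TD}, Section 2). The normalization there is $\log n$ in place of $\ell_n$. This changes $L_n$ by at most $1/\log n$ and affects none of our results. The authors use \eqref{eq:1.4} as an alternative to the normal approximation, and they raise the question of its speed.

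In this note we study that question under \eqref{eq:1.3} alone. It matters that \eqref{eq:1.4} compares $L_n$ with $F_n$ and not with the limit. The distance from $F_n$ to $\Phi_\tau$ can eventually exceed any prescribed null sequence. The distance from $F_n$ to $L_n$ is instead governed by an exact series test. For example, it can stay above $(\log\log n)^{-1-\eta}$ for any $\eta>0$, but it cannot stay above $(\log\log n)^{-1}$. We also find the best possible statement of this kind for arbitrary estimators of $F_n$.

Earlier results on the speed use more than \eqref{eq:1.3}. For i.i.d.\ summands with a moment of order above two, logarithmic averages fluctuate on the scale $(\log n)^{-1/2}$; see Cs\"org\H o and Horv\'ath \cite{CH}. The Berry--Esseen bounds for associated summands in \cite{W,B,Sr} need moments of order above two, and they yield rates when the decay of the covariances is specified. Jirak and Wu \cite{JW} prove a minimax lower bound for Studentized sums over classes with polynomial dependence, in which the unfavourable process may change with $n$. Our lower bounds concern one fixed process.

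The closest precedent for our upper bounds is the theorem of Egorov \cite{E} and Heyde \cite{H}. For i.i.d.\ summands with finite variance it gives $\sum n^{-1}\|F_n-\Phi_{\tau_n}\|<\infty$, where $\tau_n^2$ is a truncated variance. We take from it the idea of a variance that moves with $n$. The main step here is to find such a variance, monotone in $n$, for associated sequences. For the accuracy of the bootstrap with i.i.d.\ data and few moments, see Hall \cite{Ha}.

The results are stated in Section \ref{sec:2}. Section \ref{sec:3} proves the upper bounds, Section \ref{sec:4} constructs the examples, and Section \ref{sec:5} treats arbitrary estimators.

\section{Upper and lower bounds}\label{sec:2}

Let $\mathcal A_0$ consist of the processes in $\mathcal A$ with standard normal innovations and $1\le\sigma_n^2\le2$. They have moments of all orders.

\begin{theorem}\label{theo:2.1}
For every process in $\mathcal A$,
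$$\sum_{n\ge2}\frac{\E\|L_n-F_n\|}{n\log n}<\infty .$$
Consequently, if $\varepsilon_n>0$ and $\sum\varepsilon_n/(n\log n)=\infty$, then
$$\liminf_{n\to\infty}\|L_n-F_n\|/\varepsilon_n=0\qquad\text{a.s.}$$
\end{theorem}

\begin{theorem}\label{theo:2.2}
Let $\varepsilon_n>0$ be nonincreasing with limit $0$.
\begin{enumerate}
\item If $\sum\varepsilon_n/(n\log n)<\infty$, there is a process in $\mathcal A_0$ such that almost surely
$$\lim_{n\to\infty}|L_n(t)-F_n(t)|/\varepsilon_n=\infty\qquad\text{for all }t\ne0 .$$
\item Without any summability condition, there is a process in $\mathcal A_0$ such that
$$\lim_{n\to\infty}|\Phi_\tau(t)-F_n(t)|/\varepsilon_n=\infty\qquad\text{for all }t\ne0 .$$
\end{enumerate}
\end{theorem}

A better approximation comes from truncated block sums. Let $a=(\log n)^{-4}$, let $b$ be the largest power of two with $b\le na^4$, and let $N=\lfloor n/b\rfloor$. With $\hat\mu_n=\frac1n\sum_{k=1}^nX_k^2$, define
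\begin{equation}\label{eq:2.1}
\hat B_i=\sum_{k=(i-1)b+1}^{ib}[X_k^2-\hat\mu_n],\qquad
\hat\tau_n^2=\frac1n\Big(1+\sum_{i=1}^N\min(\hat B_i^2,\,a^2n)\Big).
\end{equation}
For the finitely many $n$ with $n\le2$ or $na^4<1$ put $\hat\tau_n=1$. The exponents are chosen to keep the proof short and are not meant for practical sample sizes.

\begin{theorem}\label{theo:2.3}
For every process in $\mathcal A$,
$$\sum_{n\ge16}\frac{\E\|\Phi_{\hat\tau_n}-F_n\|}{n\log\log n}<\infty .$$
\end{theorem}

By an estimator we mean a sequence of real measurable functions $\hat p_n$ of $X_1,\dots,X_n$ and of an independent auxiliary random element with a fixed law. This allows resampling, shifts of the sample and data dependent weights.

\begin{theorem}\label{theo:2.4}
Let $t\ne0$ and $0\le w_n\to\infty$. For every estimator $(\hat p_n)$ there is a process in $\mathcal A_0$ with
$$\sum_{n\ge16}\frac{w_n\,\E|\hat p_n-F_n(t)|}{n\log\log n}=\infty .$$
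\end{theorem}

\begin{remark}
Theorems \ref{theo:2.1} and \ref{theo:2.3} hold, with the same proofs, when $(X_n^2)$ is replaced by any square integrable stationary associated sequence with $0<\tau^2<\infty$. The examples are augmented processes. We make no lower bound claim for the linear GARCH($1,1$) model.
\end{remark}

\section{Association}\label{sec:3}

Random variables are associated if any two coordinatewise nondecreasing functions of finitely many of them have nonnegative covariance, whenever it exists. Independent variables are associated, and so are nondecreasing functions of associated variables \cite{EPW}. By \eqref{eq:1.2}, $X_1^2,\dots,X_n^2$ are nondecreasing functions of the independent variables $\sigma_1^2,\xi_1^2,\dots,\xi_n^2$. Hence $Z_k=X_k^2-\mu$ is an associated sequence. Put $S_m=Z_1+\dots+Z_m$. Since covariances are nonnegative,
$$v_m:=\frac{\Var S_m}m=\sum_{k\in\mathbb Z}\Big(1-\frac{|k|}m\Big)_+\Cov(Z_0,Z_k)\uparrow\tau^2 .$$
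In this section constants may depend on the process, but not on $n$ or $t$.

Let $A,B$ be associated and square integrable. The kernel
$$K(x,y)=\PP(A>x,B>y)-\PP(A>x)\PP(B>y)$$
is nonnegative, and its integral is $\Cov(A,B)$ by Hoeffding's formula. We use two standard companions of this formula (cf.\ \cite{N}). For Lipschitz functions $f$ and $g$,
\begin{equation}\label{eq:3.1}
|\Cov(f(A),g(B))|\le\Lip(f)\Lip(g)\Cov(A,B).
\end{equation}
If $(A',B')$ is an independent copy of $(A,B)$ and $g\in C^2$ has bounded second derivative, then
\begin{equation}\label{eq:3.2}
\E g(A+B)-\E g(A+B')=\iint g''(x+y)K(x,y)\,dx\,dy .
\end{equation}
Indeed, both sides equal $\frac12\E\int_{A'}^A\int_{B'}^Bg''(x+y)\,dy\,dx$.

\begin{proposition}\label{prop:3.1}
There is a nondecreasing sequence $\tau_n\to\tau$ with $\tau_1\ge\tau/\sqrt2$ such that
$$e_n:=\|F_n-\Phi_{\tau_n}\|+\E|\hat\tau_n^2-\tau_n^2|\qquad\text{satisfies}\qquad\sum_{n\ge16}\frac{e_n}{n\log\log n}<\infty .$$
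\end{proposition}

This proves Theorem \ref{theo:2.3}, because
\begin{equation}\label{eq:3.3}
\|\Phi_s-\Phi_{\tau_n}\|\le C|s^2-\tau_n^2|\qquad(s>0).
\end{equation}
The proposition is proved in the next two subsections.

\subsection{Decomposition of the variance}

We assign each part of $\tau^2$ to the sample size at which it begins to contribute to the normal approximation.

For $j\ge0$ put $\delta_j=v_{2^{j+1}}-v_{2^j}$. The kernel $K_j$ of the pair $(S_{2^j},\,S_{2^{j+1}}-S_{2^j})$ has integral $2^j\delta_j$. Let $Y_j$ have the law of $x+y$ under the density $K_j(x,y)/(2^j\delta_j)$, with $Y_j=0$ if $\delta_j=0$. Put $\delta_{-1}=v_1$ and define the law of $Y_{-1}$ by
$$\delta_{-1}\E f(Y_{-1})=2\int_0^1(1-s)\,\E[Z_1^2f(sZ_1)]\,ds .$$
Then $\sum_{j\ge-1}\delta_j=\tau^2$.

\begin{lemma}\label{lem:3.2}
Let $b=2^J$. There are random variables $V_j$, with $V_j$ independent of $Y_j$ and $\E V_j^2\le\tau^2b$, such that
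$$\frac1b\,\E g(S_b)=\frac12\sum_{j=-1}^{J-1}\delta_j\,\E g''(Y_j+V_j)$$
for all $g\in C^2$ with $g(0)=0$ and bounded second derivative.
\end{lemma}

\begin{proof}
Let $\Sigma_j$ be a sum of $2^{J-j}$ independent copies of $S_{2^j}$. We pass from $\Sigma_j$ to $\Sigma_{j+1}$ in $2^{J-j-1}$ steps, each of which replaces two copies of $S_{2^j}$ by one copy of $S_{2^{j+1}}$. The sum $V$ of the terms left untouched in a step is independent of those exchanged, and $\E V^2\le\tau^2b$. By \eqref{eq:3.2}, applied to $g(\cdot+V)$, the step changes the expectation of $g$ by $2^j\delta_j\E g''(Y_j+V)$. Let the law of $V_j$ be the average of the laws of these $V$. Then
$$\E g(\Sigma_{j+1})-\E g(\Sigma_j)=\tfrac b2\,\delta_j\,\E g''(Y_j+V_j).$$
Similarly, $\Sigma_0$ is built from $0$ by adding $b$ independent copies of $Z_1$, one at a time. By Taylor's formula and $\E Z_1=0$, each addition contributes $\frac12\delta_{-1}\E g''(Y_{-1}+V)$, where $V$ is the preceding partial sum. Since $\Sigma_J$ has the law of $S_b$, summation gives the claim.
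\end{proof}

Put $M_j=\max(2^{j+1},Y_j^2)$ and define two finite measures on $[1,\infty)$:
$$\nu(I)=\sum_{j\ge-1}\delta_j\PP(M_j\in I),\qquad
\rho(I)=\nu(I)+\sum_{m\ge2}(v_m-v_{m-1})\1_I(m).$$
The total mass of $\nu$ is $\tau^2$. Set $\tau_n^2=\max\{\tau^2/2,\ \nu([1,n])\}$ and, for $n\ge16$,
$$r_n=\rho\big([n(\log n)^{-20},\,n(\log n)^{20}]\big)+(\log n)^{-2}.$$
If $s$ is large and lies in this interval, then $\frac12\log s\le\log n\le2\log s$, and so $|\log n-\log s|\le20\log(2\log s)$. The sum of $1/(n\log\log n)$ over such $n$ is therefore bounded uniformly in $s$. Bounded $s$ involve only finitely many $n$. By Fubini's theorem,
\begin{equation}\label{eq:3.4}
\sum_{n\ge16}\frac{r_n}{n\log\log n}<\infty .
\end{equation}
It remains to show $e_n\le Cr_n$ for large $n$. Let $a$, $b=2^J$ and $N$ be as in \eqref{eq:2.1}, and put $x_1=a\sqrt n$, $x_2=\sqrt n/a$. The interval in the definition of $r_n$ is $[na^5,na^{-5}]$, and $na^5\le b\le na^4$.

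\begin{lemma}\label{lem:3.3}
Uniformly for $x_1\le x\le x_2$,
$$\frac1b\,\E\min(S_b^2,x^2)=\tau_n^2+O(r_n).$$
\end{lemma}

\begin{proof}
Choose even $C^2$ functions $g^-(y)\le\min(y^2,1)\le g^+(y)$ which equal $y^2$ for $|y|\le\frac12$ and are constant for $|y|\ge2$. It suffices to prove the estimate for $g(y)=x^2g^\pm(y/x)$ in place of $\min(y^2,x^2)$. We have $|g''|\le C$, with $g''=2$ on $|y|\le x/2$ and $g''=0$ on $|y|\ge2x$.

Apply Lemma \ref{lem:3.2}. Since $\PP(|V_j|>x_1/4)\le16\tau^2a^2$, these events contribute $O(a^2)$ in total. Suppose that $|V_j|\le x_1/4$.
\begin{itemize}
\item If $M_j<na^5$, then $j<J$ and $|Y_j|\le x_1/4$. Thus $g''(Y_j+V_j)=2$.
\item If $j<J$ and $M_j>na^{-5}$, then $|Y_j|\ge3x_2$. Thus $g''(Y_j+V_j)=0$.
\end{itemize}
Hence $\E g(S_b)/b=\nu([1,na^5))+O\big(\nu([na^5,na^{-5}])+a^2\big)$. For large $n$ we have $\tau_n^2=\nu([1,n])$, and the lemma follows.
\end{proof}

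\subsection{Normal approximation}

\begin{proof}[Proof of Proposition \ref{prop:3.1}]
Let $B_i=S_{ib}-S_{(i-1)b}$ for $1\le i\le N$, and let $\psi_x(y)=\max(-x,\min(y,x))$. Put
$$U_i=\frac{\psi_{x_1}(B_i)-\E\psi_{x_1}(B_i)}{\sqrt n},\quad
W=\sum_{i=1}^N\frac{\psi_{x_2}(B_i)-\E\psi_{x_2}(B_i)}{\sqrt n},\quad Q=\sum_{i=1}^NU_i^2 .$$
We have $|U_i|\le2a$, $Nb/n=1+O(a^4)$ and $|\E\psi_x(B_i)|\le\E|B_i-\psi_x(B_i)|\le\tau^2b/x$. Together with Lemma \ref{lem:3.3} this gives
\begin{equation}\label{eq:3.5}
\E|T_n-W|\le Ca,\qquad \E Q=\tau_n^2+O(r_n).
\end{equation}
As a function of $B_i$, the variable $U_i^2$ has Lipschitz constant at most $4a/\sqrt n$. Moreover $\sum_{i\ne i'}\Cov(B_i,B_{i'})=Nb(v_{Nb}-v_b)\le nr_n$. So \eqref{eq:3.1} and Lemma \ref{lem:3.3} yield
\begin{equation}\label{eq:3.6}
\Var Q\le16a^2\tau^2,\qquad\Var W\le\tau_n^2+Cr_n .
\end{equation}

We now use Stein's method, which was applied to associated sums in \cite{GW}. Let $\chi_{t,\eta}$ equal $1$ on $(-\infty,t]$, equal $0$ on $[t+\eta,\infty)$, and be linear in between. Take $\eta=\sqrt a$. The equation
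$$\tau_n^2f'(y)-yf(y)=\chi_{t,\eta}(y)-\int\chi_{t,\eta}\,d\Phi_{\tau_n}$$
has a solution with $\|f'\|\le C$ and $\Lip(f')\le C/\eta$ (\cite{CGS}, Lemma 2.4, after rescaling). Write
$$\E Wf(W)=\sum_i\E U_i[f(W)-f(W-U_i)]+\sum_i\E U_if(W-U_i)+\E\Big(W-\sum_iU_i\Big)f(W).$$
Since $\psi_{x_2}-\psi_{x_1}$ is nondecreasing, the centered variables $U_i$, $W$, $W-U_i$ and $W-\sum_iU_i$ are nondecreasing functions of $B_1,\dots,B_N$. By \eqref{eq:3.1}, the last two terms together are bounded in modulus by $\|f'\|$ times
$$\sum_i\Cov(U_i,W-U_i)+\Cov\Big(W-\sum_iU_i,W\Big)=\Var W-\E Q\le Cr_n .$$
The first term equals $\E Qf'(W)+O(a/\eta)$. By \eqref{eq:3.5} and \eqref{eq:3.6} this is $\tau_n^2\E f'(W)+O(r_n)$, because $a/\eta=\eta\le r_n$. Thus $\E\chi_{t,\eta}(W)=\int\chi_{t,\eta}\,d\Phi_{\tau_n}+O(r_n)$. Replacing $W$ by $T_n$ costs $O(a/\eta)$, and removing the smoothing costs $O(\eta)$. We obtain $\|F_n-\Phi_{\tau_n}\|\le Cr_n$.

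Finally, $\min(y^2,x_1^2)$ has Lipschitz constant $2x_1$. The variable $\frac1n\sum_i\min(B_i^2,x_1^2)$ has mean $\tau_n^2+O(r_n)$ by Lemma \ref{lem:3.3}, and variance at most $4a^2\tau^2$ by \eqref{eq:3.1}. Its $L^1$ distance from $\hat\tau_n^2$ is at most $1/n+2x_1\E|\hat\mu_n-\mu|\le1/n+2a\tau$. Hence $e_n\le Cr_n$, and \eqref{eq:3.4} completes the proof.
\end{proof}

\subsection{Logarithmic averages}

Put $\bar F_n=\E L_n$. Proposition \ref{prop:3.1} implies, for $n\ge16$ and all $t\in\mathbb R$, $\eta>0$,
\begin{equation}\label{eq:3.7}
\frac1{\ell_n}\sum_{k=1}^n\frac{e_k}k\le C\frac{\log\log n}{\log n},\qquad
\bar F_n(t+\eta)-\bar F_n(t)\le C\eta+C\frac{\log\log n}{\log n}.
\end{equation}

\begin{lemma}\label{lem:3.4}
We have $\E\|L_n-\bar F_n\|=O((\log n)^{-1/6})$, and almost surely $\|L_n-\bar F_n\|=O((\log n)^{-1/18})$.
\end{lemma}

\begin{proof}
Take $\eta=(\log n)^{-1/6}$ and put $\zeta(t)=\int\chi_{t,\eta}\,d(L_n-\bar F_n)$. For $k\le l$ we have $\Cov(T_k,T_l)\le\tau^2\sqrt{k/l}$. So by \eqref{eq:3.1},
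$$\E\zeta(t)^2\le\frac{2\tau^2}{\eta^2\ell_n^2}\sum_{k\le l\le n}k^{-1/2}l^{-3/2}\le C\eta^4 .$$
The grid $\Gamma=\eta\mathbb Z\cap[-1/\eta,1/\eta]$ has $O(\eta^{-2})$ points, whence $\E\max_\Gamma|\zeta|\le C\eta$. Under $\bar F_n$, an interval of length $\eta$ has mass $O(\eta)$ by \eqref{eq:3.7}, and the set $|y|>1/(2\eta)$ has mass $O(\eta^2)$ by Chebyshev's inequality. Monotonicity gives $\|L_n-\bar F_n\|\le\max_\Gamma|\zeta|+C\eta$, which proves the first claim.

Along $n_m=\lceil\exp(m^{18})\rceil$, Markov's inequality and the Borel--Cantelli lemma give $\|L_{n_m}-\bar F_{n_m}\|\le1/m$ eventually, almost surely. Between $n_m$ and $n_{m+1}$, both $L_n$ and $\bar F_n$ change by at most $1-\ell_{n_m}/\ell_{n_{m+1}}=O(1/m)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:2.1}]
By \eqref{eq:3.3} and the monotonicity of $\tau_n$,
$$\|L_n-F_n\|\le\|L_n-\bar F_n\|+e_n+\frac1{\ell_n}\sum_{k=1}^n\frac{e_k}k+\frac C{\ell_n}\sum_{k=1}^n\frac{\tau_n^2-\tau_k^2}k .$$
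The expectations of the first three terms are summable with weights $1/(n\log n)$, by Lemma \ref{lem:3.4}, Proposition \ref{prop:3.1} and \eqref{eq:3.7}. For the last term,
$$\sum_{n\ge2}\frac1{n\ell_n\log n}\sum_{k=1}^n\frac{\tau_n^2-\tau_k^2}k
=\sum_{m\ge2}(\tau_m^2-\tau_{m-1}^2)\sum_{n\ge m}\frac{\ell_{m-1}}{n\ell_n\log n}\le C\tau^2 .$$
In particular $\sum\|L_n-F_n\|/(n\log n)<\infty$ almost surely, which gives the second assertion.
\end{proof}

\section{Volatility bursts}\label{sec:4}

\subsection{The construction}

From now on the $\xi_n$ are standard normal and $\mathcal F_j=\sigma(\xi_i:i\le j)$. Constants $C,c>0$ are absolute, unless a subscript $t$ indicates dependence on $t$.

Let $\mathcal G$ be the set of nondecreasing functions $G:\mathbb R\to\{0,1,2,\dots\}$ with $\E G(\xi_0^2)^2\le\frac12$. For $G\in\mathcal G$ write $G_j=G(\xi_j^2)$ and put
$$R_n=\sup_{j<n}\,(G_j+j+1-n),\qquad\sigma_n^2=u(R_n),\qquad u(x)=2-2^{-x}.$$
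Since $\E G_0\le\frac12$, we have $0\le R_n<\infty$ almost surely. The sequence $(R_n)$ is stationary and satisfies $R_n=\max(R_{n-1}-1,G_{n-1})$. It is the random exchange process of \cite{HN}. Equivalently,
$$\sigma_n^2=\max\big\{2\sigma_{n-1}^2-2,\ u(G(\xi_{n-1}^2))\big\},$$
which is \eqref{eq:1.2} with $\Lambda(x)=x$.

Say that $j$ \emph{reaches} $k$ if $j<k\le j+G_j$. Only indices that reach $k$ affect $\sigma_k^2$. The expected number of such indices is $\E G_0\le\frac12$, and $R_k=0$ if there is none.

Suppose first that $G$ is bounded, say $G\le b$. Then $Z_k$ is a function of $\xi_{k-b},\dots,\xi_k$. Let $\sigma_k^2[\gamma]$ be the value of $\sigma_k^2$ when $G_0$ is replaced by the integer $\gamma\ge0$. It does not involve $\xi_0$. For $k\ge1$ put
$$h_k(\gamma)=\E\big(\sigma_k^2[\gamma]-\sigma_k^2[0]\,\big|\,\mathcal F_{-1}\big),\qquad h=\sum_{k\ge1}h_k,\qquad H=h(G_0).$$
Each $h_k$ is nondecreasing and $0\le h_k(\gamma)\le\1_{\{k\le\gamma\}}$, so $0\le h(\gamma)\le\gamma$. With $P_j=\E(\cdot|\mathcal F_j)-\E(\cdot|\mathcal F_{j-1})$ we have
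$$P_0Z_0=\sigma_0^2(\xi_0^2-1),\qquad P_0Z_k=h_k(G_0)-\E(h_k(G_0)|\mathcal F_{-1})\quad(k\ge1).$$
Consequently
\begin{equation}\label{eq:4.1}
\sum_k|P_jZ_k|\le2|\xi_j^2-1|+G_j+1 .
\end{equation}
Write $\tau^2(G)$ for the sum in \eqref{eq:1.3}. Orthogonality of the $P_j$ and stationarity give $\tau^2(G)=\E(\sum_kP_0Z_k)^2$, that is,
\begin{equation}\label{eq:4.2}
\tau^2(G)=2\E\sigma_0^4+2\E[\sigma_0^2(\xi_0^2-1)H]-\E\big[\E(H|\mathcal F_{-1})^2\big]+\E H^2 .
\end{equation}
In particular $2\le\Var X_0^2\le\tau^2(G)\le C$.

For unbounded $G$, the covariances are the limits of the nonnegative covariances belonging to $\min(G,b)$ as $b\to\infty$. By Fatou's lemma the same bounds hold. Thus every $G\in\mathcal G$ defines a process in $\mathcal A_0$.

Put $G^{(n)}=\min(G,\lfloor\sqrt n\rfloor)$ and $s_n=\tau(G^{(n)})$.

\begin{lemma}\label{lem:4.1}
For $G\in\mathcal G$ and $n\ge1$,
$$\|F_n-\Phi_{s_n}\|\le Cn^{-1/4}+C\,\E\min\big(G_0^3/\sqrt n,\ \sqrt n\,G_0\big).$$
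\end{lemma}

\begin{proof}
Let $b=\lfloor\sqrt n\rfloor$ and consider first the process defined by $G^{(n)}$. Split $\{1,\dots,n\}$ into at most $n/b$ intervals with lengths between $b$ and $2b$. The centered block sums $B_i$ are $1$-dependent. Each is a sum of at most $3b$ martingale differences $d_j=P_jB_i$, and these obey the bound \eqref{eq:4.1}, whose right side is independent of $\mathcal F_{j-1}$. Rosenthal's inequality (\cite{HH}, Theorem 2.12) gives
$$\E|B_i|^3\le C\,\E\Big(\sum_j\E(d_j^2|\mathcal F_{j-1})\Big)^{3/2}+C\sum_j\E|d_j|^3\le C\big(b^{3/2}+b\,\E(G_0^{(n)})^3\big).$$
For centered $1$-dependent variables $B_i$ whose sum has variance $D^2>0$, the distribution function of $\sum B_i/D$ is within $CD^{-3}\sum\E|B_i|^3$ of $\Phi_1$ (\cite{Sh}; \cite{CS}, Theorem 2.6). Here $D^2\ge2n$ and $(1-b/n)s_n^2\le D^2/n\le s_n^2$. The error for the truncated process is therefore at most $Cn^{-1/4}+C\E(G_0^{(n)})^3/\sqrt n$, which is within the claimed bound.

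Now drive the processes for $G$ and $G^{(n)}$ by the same innovations, and put $\kappa=\E G_0\1_{\{G_0>\sqrt n\}}$. Their volatilities at time $k$ differ only if some $j$ with $G_j>\sqrt n$ reaches $k$. Hence their values of $\mu$ differ by at most $\kappa$. Their paths on $\{1,\dots,n\}$ differ with probability at most $\kappa+n\PP(G_0>\sqrt n)\le2\sqrt n\,\kappa$. Passing from $G^{(n)}$ to $G$ thus costs at most $C\sqrt n\,\kappa$.
\end{proof}

\begin{lemma}\label{lem:4.2}
Let $G\le\tilde G$ be bounded members of $\mathcal G$, and suppose that $\tilde G\ge y\ge1$ wherever $\tilde G\ne G$. Then
$$\tau^2(\tilde G)-\tau^2(G)\ge\tfrac1{32}\E(\tilde G_0^2-G_0^2)-Cy^{-1/3}.$$
Consequently, for $t\ne0$,
\begin{equation}\label{eq:4.3}
\sgn(t)\big[\Phi_{\tau(G)}(t)-\Phi_{\tau(\tilde G)}(t)\big]\ge c_t\,\E(\tilde G_0^2-G_0^2)-C_ty^{-1/3}.
\end{equation}
\end{lemma}

\begin{proof}
Use the same innovations for both processes, and mark the objects belonging to $\tilde G$ by a tilde. H\"older's inequality with exponents $3$ and $3/2$ gives
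$$\kappa:=\E\big[(1+\xi_0^2)\tilde G_0\1_{\{\tilde G_0\ge y\}}\big]\le Cy^{-1/3}.$$
Each of the events $\tilde\sigma_0^2\ne\sigma_0^2$ and $\tilde\sigma_k^2[\gamma]\ne\sigma_k^2[\gamma]$ has probability at most $\kappa$. Hence $\E|\tilde h(\gamma)-h(\gamma)|\le2\kappa\gamma$. Put $H'=h(\tilde G_0)$. Since $h$, $\tilde h$, $\sigma_0$ and $\tilde\sigma_0$ are independent of $\xi_0$,
$$\E\big(|\tilde H-H'|\,\big|\,\xi_0\big)\le2\kappa\tilde G_0,\qquad0\le H'-H\le\tilde G_0\1_{\{\tilde G_0\ge y\}} .$$
Also $H$, $H'$ and $\tilde H$ lie in $[0,\tilde G_0]$, so their conditional means given $\mathcal F_{-1}$ are at most $\frac12$. It follows that each of the first three terms in \eqref{eq:4.2} changes by $O(\kappa)$ when $G$ is replaced by $\tilde G$. For the fourth term, $|\E\tilde H^2-\E(H')^2|\le4\kappa\,\E\tilde G_0^2$. Therefore
$$\tau^2(\tilde G)-\tau^2(G)\ge\E\big[(H')^2-H^2\big]-C\kappa .$$

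The event $\{R_0=0\}\in\mathcal F_{-1}$ has probability at least $\frac12$, and on it no $j<0$ reaches any $k\ge1$. Independently, with probability at least $\frac12$ no $j\ge1$ reaches a given $k$. When both events occur, $\sigma_k^2[\gamma]=u((\gamma+1-k)_+)$. So on $\{R_0=0\}$,
\begin{align*}
h(\gamma+1)-h(\gamma)&\ge\frac12\sum_{k\ge1}\big[u((\gamma+2-k)_+)-u((\gamma+1-k)_+)\big]\\
&=\frac12\,[u(\gamma+1)-u(0)]\ge\frac14 .
\end{align*}
As $h(0)=0$, we get $(H')^2-H^2\ge(\tilde G_0^2-G_0^2)/16$ on this event. Elsewhere the difference is nonnegative. This proves the first inequality.

For \eqref{eq:4.3}, note that the derivative of $v\mapsto-\sgn(t)\Phi_{\sqrt v}(t)$ on $[2,C]$ lies between two positive constants depending on $t$.
\end{proof}

\subsection{Slow logarithmic averages}

\begin{proof}[Proof of Theorem \ref{theo:2.2}]
Put $m_i=4^{2^i}$. Let $\alpha_i\ge i^{-2}$ be a summable sequence, to be specified below, and choose $i_0$ with $\sum_{i\ge i_0}\alpha_i\le\frac12$. Since $\xi_0^2$ has a continuous distribution, there is $G\in\mathcal G$ with
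$$4^j\,\PP(G_0=2^j)=2^{-i}\alpha_i\qquad(2^i\le j<2^{i+1},\ i\ge i_0),$$
the remaining mass being at $0$. Here $2^{-i}\alpha_i\le1/j$. Lemma \ref{lem:4.1} gives
\begin{equation}\label{eq:4.4}
\|F_n-\Phi_{s_n}\|\le Cn^{-1/4}+C\sum_{j\ge1}\frac1j\min\Big(\frac{2^j}{\sqrt n},\frac{\sqrt n}{2^j}\Big)\le\frac C{\log(n+1)} .
\end{equation}
For $k\le n$, \eqref{eq:4.3} with $y=\sqrt k$ gives
\begin{equation}\label{eq:4.5}
\sgn(t)\big[\Phi_{s_k}(t)-\Phi_{s_n}(t)\big]\ge c_t\,\E\big[(G_0^{(n)})^2-(G_0^{(k)})^2\big]-C_tk^{-1/6}.
\end{equation}
For large $n$ define $i$ by $m_{i+1}\le n<m_{i+2}$. Then $i=O(\log\log n)$ and $\varepsilon_n\le\varepsilon_{m_i}$.

(1) The expectation in \eqref{eq:4.5} is always nonnegative. If $k\le m_{i-1}$, the values $G_0=2^j$ with $2^i\le j<2^{i+1}$ contribute at least $\frac34\alpha_i$ to it. These $k$ carry the weight $\ell_{m_{i-1}}/\ell_n\ge c$. Averaging over $k$ and using \eqref{eq:4.4}, we find
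\begin{equation}\label{eq:4.6}
|\bar F_n(t)-F_n(t)|\ge c_t\alpha_i-C_t\frac{\log\log n}{\log n}.
\end{equation}
Since $\alpha_i\ge i^{-2}$, the last term is $o(\alpha_i)$. By Lemma \ref{lem:3.4}, also $\|L_n-\bar F_n\|=o(\alpha_i)$ almost surely.

The weights $1/(n\log n)$ sum to at least a positive constant over each interval $(m_{i-1},m_i]$. As $\varepsilon_n$ is monotone, the hypothesis implies $\sum_i\varepsilon_{m_i}<\infty$. We may therefore choose the summable sequence $\alpha_i$ so that $\alpha_i/\varepsilon_{m_i}\to\infty$. This proves (1).

(2) By \eqref{eq:4.4} and $F_n\to\Phi_\tau$ we have $s_n\to\tau$. Apply \eqref{eq:4.5} to a pair $n\le n'$ and let $n'\to\infty$. The values $G_0=2^j$ with $j\ge2^{i+3}$ exceed $2\sqrt n$, so
$$|F_n(t)-\Phi_\tau(t)|\ge c_t\sum_{l\ge i+3}\alpha_l-\frac{C_t}{\log n}.$$
Take $\alpha_l=l^{-2}+\sqrt{\varepsilon_{m_{l-3}}}-\sqrt{\varepsilon_{m_{l-2}}}$ for $l\ge3$. Then the sum is at least $(i+3)^{-1}+\sqrt{\varepsilon_n}$, which proves (2).
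\end{proof}

\begin{remark}
The series in Theorem \ref{theo:2.1} cannot be replaced by a rate valid at every $n$. Given any $\varepsilon_n\downarrow0$, choose a summable $\alpha_i\ge i^{-2}$ with $\alpha_i\ge\sqrt{\varepsilon_{m_i}}$ along a sparse subsequence. Then \eqref{eq:4.6} and Lemma \ref{lem:3.4} give $\limsup|L_n(t)-F_n(t)|/\varepsilon_n=\infty$ almost surely for $t\ne0$.
\end{remark}

\section{Inference on the distribution of $T_n$}\label{sec:5}

Suppose that bursts of length $y$ contribute an amount $\alpha$ to the variance. They affect $F_n$ once $n$ is well above $y^2$, but they rarely occur in the sample before $n$ reaches $y^2/\alpha$. The sum of $1/n$ over the sample sizes in between is about $\log(1/\alpha)$. This is the source of the factor $\log\log n$. To obtain one process that is unfavourable at many scales we switch the scales at random, a standard device for individual lower bounds (see \cite{AGK}).

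\begin{proof}[Proof of Theorem \ref{theo:2.4}]
Replacing $w_n$ by $\inf_{k\ge n}w_k$, we may assume that $w_n$ is nondecreasing. Put $y_i=2^{i^2}$. For $l\ge4$ choose disjoint finite sets $A_l\subset\mathbb N$ with $2^{-l-1}\le\sum_{i\in A_l}1/i\le2^{-l}$ and $w_{y_i}\ge2^l$ on $A_l$. Their union $A$ satisfies
\begin{equation}\label{eq:5.1}
\sum_{i\in A}\frac1i\le\frac18,\qquad\sum_{i\in A}\frac{w_{y_i}}i=\infty .
\end{equation}
Divide a right half-line into consecutive intervals $J_i$, $i\in A$, in increasing order, with $\PP(\xi_0^2\in J_i)=1/(iy_i^2)$. For $\theta\in\{0,1\}^A$ let $G^\theta=2^{\theta_i}y_i$ on $J_i$, and let $G^\theta=0$ to the left of these intervals. Since $2y_i\le y_{i+1}$, \eqref{eq:5.1} shows that $G^\theta\in\mathcal G$. We mark the corresponding distribution functions and expectations by $\theta$.

Let $i\in A$ be large and let
$$n\in I_i:=\mathbb N\cap[\,i^{1/3}y_i^2,\ i^{2/3}y_i^2\,].$$
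In the expectation in Lemma \ref{lem:4.1}, the interval $J_i$ contributes at most $8i^{-7/6}$. The intervals to its left contribute at most $y_{i-1}/\sqrt n$, and those to its right at most $\sqrt n/y_{i+1}$. Both of these bounds, as well as $n^{-1/4}$, are $O(2^{-i})$. So the error in Lemma \ref{lem:4.1} is $o(1/i)$, uniformly in $\theta$ and $n\in I_i$.

Let $\theta'$ differ from $\theta$ only in coordinate $i$. As $2y_i\le\sqrt n$, the truncations of $G^\theta$ and $G^{\theta'}$ at $\lfloor\sqrt n\rfloor$ differ exactly on $J_i$, and their second moments differ by $3/i$. By \eqref{eq:4.3} with $y=y_i$,
$$|F_n^\theta(t)-F_n^{\theta'}(t)|\ge c_t/i\qquad(n\in I_i).$$

Use the same innovations and the same auxiliary randomness for $\theta$ and $\theta'$. The two samples coincide unless $\xi_j^2\in J_i$ for some $-2y_i<j<n$. This has probability at most $(n+2y_i)/(iy_i^2)\le\frac12$. When the samples coincide, so do the two values of $\hat p_n$. Hence
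\begin{equation}\label{eq:5.2}
\E_\theta|\hat p_n-F_n^\theta(t)|+\E_{\theta'}|\hat p_n-F_n^{\theta'}(t)|\ge\frac{c_t}{2i}.
\end{equation}

Define
$$D_i(\theta)=\sum_{n\in I_i}\frac{w_n\,\E_\theta|\hat p_n-F_n^\theta(t)|}{n\log\log n}.$$
We have $\sum_{n\in I_i}1/n\sim\frac13\log i$, and $\log\log n\sim2\log i$ on $I_i$. By \eqref{eq:5.2}, at least one of $D_i(\theta)$ and $D_i(\theta')$ is at least $\beta_i:=c_t'w_{y_i}/i$, for a suitable $c_t'>0$. Let $\pi$ be the uniform product measure on $\{0,1\}^A$. The construction is measurable in $\theta$, and $\pi$ is invariant under changing a coordinate. So $\pi(D_i\ge\beta_i)\ge\frac12$ for all large $i\in A$.

Suppose that the series in the theorem converged for every $\theta$. Then it would be bounded by some $M<\infty$ on a set $\Theta$ with $\pi(\Theta)\ge\frac34$. The sets $I_i$ are disjoint, so summing over large $i\in A$ gives
$$M\ge\sum_i\int_\Theta D_i\,d\pi\ge\frac14\sum_i\beta_i=\infty$$
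by \eqref{eq:5.1}. This contradiction proves the theorem.
\end{proof}

\end{document}
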